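# BLOCK-SAMPLING GREEDY ALGORITHMS FOR MONOTONE NON-SUBMODULAR MAXIMIZATION WITH FEWER EVALUATIONS THAN ELEMENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Stochastic-Lazier-Greedy Algorithm maximizes a monotone function on $n$ elements under a cardinality constraint $k$, and it tolerates both noise and non-submodularity. With a budget of $Q\ll n$ evaluations, its guarantee is proportional to $Q/n$. We ask for the best guarantee in expectation under such a budget, and find a square-root law with noise and a cube-root law without it.

Suppose first that contributions to feasible sets are reported up to a random factor with positive mean that is bounded away from $1$. For submodularity ratio $\gamma$ and $Q=n/\ell^2$, the optimal guarantee is $\Theta(\gamma/\ell)$. This holds when $\ell$ exceeds a constant, $k\ge\max\{\ell,\log_2(\ell/\gamma)\}$ and $k\ell/\gamma\le n^{1-\Omega(1)}$.

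Suppose next that evaluations are exact and the function has diminishing-returns ratio $\kappa$, where $\kappa=1$ means submodular. For $4\le b\le k\le n/b^6$, we obtain a guarantee of $\Omega(\kappa^3/b)$ with $O(n/b^3)$ evaluations. For constant $\kappa$, this is optimal up to a factor $O((\ln n)^{1/3})$.

*Key words and phrases.* Set function maximization, cardinality constraint, non-submodular, sublinear query complexity, noisy evaluations.

## 1. Introduction.

In cardinality-constrained set function maximization, one selects at most $k$ out of $n$ elements so as to maximize a monotone function $f$. The cost of an algorithm is usually measured by its number of function evaluations. For submodular $f$, the greedy algorithm achieves $1-1/e$ with $O(nk)$ evaluations [16]. For submodularity ratio $\gamma$ it achieves $1-e^{-\gamma}$ [4], and polynomially many evaluations cannot do better [7].

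Much work has gone into reducing the cost. Mirzasoleiman et al. [15] search only a random sample in each iteration, which takes $n\ln(1/\epsilon)$ evaluations in total. Khanna et al. [10] extend their analysis to non-submodular functions. In the submodular case, Li et al. [13] give a deterministic linear-time algorithm, Balkanski et al. [3] reach $1/4$ with exactly $n$ evaluations, and Abdi et al. [1] approach $1-1/e$ for large $k$ with $4n+1$ evaluations. A constant guarantee needs a nearly linear number of evaluations [13, 17].

Noise is treated by Hassidim and Singer [8] and by Qian et al. [18]. There the selected element is best only up to a random factor with mean $\mu$. Han et al. [6] combine this noise with sampling in the Stochastic-Lazier-Greedy Algorithm (SLG). Their analysis gives the guarantee $1-e^{-(1-\epsilon)\mu\gamma}$ for $n\ln(1/\epsilon)$ evaluations.

The sample size of the SLG is an input, so the algorithm can also be run with $Q\ll n$ evaluations. Its guarantee is then about $\mu\gamma Q/n$. This linear decay is real: if $f$ counts the members of a hidden $k$-set, the SLG collects in expectation at most a fraction $Q/(n-k)$ of them. Kuhnle [11] evaluates blocks of $c$ elements and obtains about $1/(4c)$ with about $n/c$ evaluations for submodular $f$, which is again linear. We know of no earlier guarantee of larger order in this regime. This leads to our question: *how fast must the guarantee decay when the budget falls below the size of the ground set, and does the noise affect the rate?*

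We show that the linear rate is not optimal, and that the noise determines the exponent.

- **Noisy evaluations.** For $\ell\le k$ and $2k\ell\le n$, an SLG that samples and adds blocks of $\ell$ elements achieves $\mu\gamma/(6\ell)$ with $n/\ell^2$ evaluations (Theorem 3.2). If the noise factor is bounded away from $1$, this is optimal up to a constant in the range given in the abstract (Theorem 3.3). The lower bound covers all adaptive algorithms that evaluate contributions of arbitrary sets to feasible sets.
- **Exact evaluations.** For diminishing-returns ratio $\kappa$ and $4\le b\le k\le n/b^6$, a second algorithm achieves $\Omega(\kappa^3/b)$ with $O(n/b^3)$ evaluations (Theorem 4.3). No algorithm with $Q$ evaluations exceeds $32\big((Q\ln n/n)^{1/3}+k/n\big)$, even for modular functions (Theorem 4.4).

For example, let $f$ be submodular, $k=\sqrt n$ and $Q=n^{0.9}$. The SLG guarantees order $n^{-1/10}$. The optimal guarantee is of order $n^{-1/20}$ under noise, and $n^{-1/30+o(1)}$ without noise.

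Several ingredients are borrowed. Testing elements in pools goes back to Dorfman [5], and blocks appear in submodular maximization in [11]. The proof of Lemma 3.1 follows [15, 6]. The elimination schedule of Sect. 4 is in the spirit of sequential halving [9]. The proof of Theorem 4.4 adapts the divergence argument for adaptive sensing of Arias-Castro et al. [2].

Sect. 2 fixes the definitions and the two evaluation models. Sect. 3 treats noisy evaluations, Sect. 4 treats exact evaluations, and Sect. 5 concludes.

## 2. Preliminaries.

Let $V$ be a ground set of size $n$, and let $f:2^V\to\mathbb R$ be monotone with $f(\emptyset)=0$. Write $f_S(T)=f(S\cup T)-f(S)$ and $f_S(v)=f_S(\{v\})$. A set is *feasible* if it has at most $k$ elements. Let $S^*$ be an optimal feasible set with $|S^*|=k$, and let $OPT=f(S^*)$. A *block* is a list of elements, possibly with repetitions. When we evaluate a block, we identify it with its set of entries.

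**Definition 2.1.** Let $\gamma,\kappa\in(0,1]$.

- The function $f$ has *submodularity ratio* at least $\gamma$ [4] if $\sum_{v\in T}f_S(v)\ge\gamma f_S(T)$ for all $S,T\subseteq V$.
- The function $f$ has *diminishing-returns ratio* at least $\kappa$ (cf. [12]) if $f_S(v)\ge\kappa f_T(v)$ for all $S\subseteq T\subseteq V$ and $v\in V$.

**Remark 1.** By telescoping, diminishing-returns ratio at least $\kappa$ implies submodularity ratio at least $\kappa$. Either ratio equals $1$ exactly when $f$ is submodular.

**Definition 2.2.** An *exact evaluation* returns $f_S(T)$ for any sets $S$ and $T$. Let $\mathcal D$ be a distribution on $[0,1]$ with mean $\mu>0$. A *noisy evaluation* takes a feasible set $S$ and any set $T$. The oracle draws $\xi\sim\mathcal D$ independently of the past and reports a number $y$ of its choice with
$$\xi f_S(T)\le y\le f_S(T).$$

This places the noise of [8, 6] on the evaluations, so that lower bounds have a meaning. An algorithm has *guarantee* $\rho$ on a class of functions if its output is feasible and has expected value at least $\rho\cdot OPT$, for every function in the class and every admissible oracle.

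We use four standard facts.

- **(F1)** If $X$ is binomial and $\tau>0$, then $\Pr[X\ge\tau]\le(e\,\mathbb E[X]/\tau)^\tau$.
- **(F2)** If the mean of a binomial variable is an integer, then it is also a median.
- **(F3)** (McDiarmid [14]) Let $g$ be a function of at most $m$ independent variables, each of which can change $g$ by at most $c$. Then each of $\Pr[g\ge\mathbb Eg+z]$ and $\Pr[g\le\mathbb Eg-z]$ is at most $\exp(-2z^2/(mc^2))$.
- **(F4)** For distributions $\mathbb P_0,\mathbb P_1$ and an event $A$, we have $\mathbb P_1(A)\le2\mathbb P_0(A)+2\,\mathrm{KL}(\mathbb P_0\Vert\mathbb P_1)$. This follows from
$$\big(\sqrt{\mathbb P_1(A)}-\sqrt{\mathbb P_0(A)}\big)^2\le\int\big(\sqrt{d\mathbb P_1}-\sqrt{d\mathbb P_0}\big)^2\le\mathrm{KL}(\mathbb P_0\Vert\mathbb P_1).$$

## 3. The block-lazier-greedy algorithm.

In this section all evaluations are noisy. By monotonicity, a block contributes at least as much as any of its entries. Working with blocks of length $\ell$ therefore saves a factor $\ell$ twice: each iteration needs $\ell$ times fewer evaluations, and there are $\ell$ times fewer iterations. The guarantee loses this factor only once.

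> **Algorithm 1. Block-Lazier-Greedy**
>
> **Input:** a function $f$, a cardinality $k$, an integer $1\le\ell\le k$, and $\epsilon\in(0,1)$.
> **Output:** a feasible set $S$.
>
> Set $S\leftarrow\emptyset$ and $s\leftarrow\lceil\frac{n}{k\ell}\ln\frac1\epsilon\rceil$. Repeat the following $\lfloor k/\ell\rfloor$ times, and then return $S$.
>
> 1. Draw $s$ blocks of length $\ell$, with all entries independent and uniform in $V$.
> 2. Evaluate $f_S(B)$ for each block $B$.
> 3. Add to $S$ all entries of a block with the largest report.

**Lemma 3.1.** *Let $f$ have submodularity ratio at least $\gamma$. If an iteration of Algorithm 1 starts from $S$ and ends with $S'$, then*
$$\mathbb E[f(S')-f(S)\mid S]\ge\frac{(1-\epsilon)\mu\gamma}{k}\,(OPT-f(S)).$$

**Proof.** Some entry lies in $S^*$ with probability $1-(1-k/n)^{s\ell}\ge1-\epsilon$. Given this event, the first such entry $o$ is uniform in $S^*$. Let $B$ be its block, and let $\xi$ be the factor drawn when $B$ is evaluated.

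The contribution of the added block is at least its report, which is at least the report of $B$. The latter is at least $\xi f_S(B)\ge\xi f_S(o)$. Since $\xi$ is independent of the entries, the expected gain is at least
$$\frac{(1-\epsilon)\mu}{k}\sum_{o\in S^*}f_S(o)\ge\frac{(1-\epsilon)\mu\gamma}{k}\,f_S(S^*).$$
Monotonicity gives $f_S(S^*)\ge OPT-f(S)$. ∎

**Theorem 3.2.** *Algorithm 1 makes at most $(n/\ell^2)\ln(1/\epsilon)+k/\ell$ noisy evaluations. On functions with submodularity ratio at least $\gamma$, it has guarantee*
$$1-\exp\Big(-(1-\epsilon)\mu\gamma\,\frac{\lfloor k/\ell\rfloor}{k}\Big).$$
*In particular, if $2k\ell\le n$, then $n/\ell^2$ evaluations suffice for the guarantee $\mu\gamma/(6\ell)$.*

**Proof.** The number of evaluations is $s\lfloor k/\ell\rfloor$. By Lemma 3.1, each iteration multiplies $OPT-\mathbb E[f(S)]$ by at most $1-(1-\epsilon)\mu\gamma/k$. This gives the first guarantee. For the second, take $\epsilon=e^{-1/2}$, and use $\lfloor k/\ell\rfloor\ge k/(2\ell)$ and $1-e^{-x}\ge x-x^2/2$. ∎

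**Remark 2.** For $\ell=1$, Algorithm 1 is the SLG with sampling with replacement, and Theorem 3.2 gives the guarantee of [6]. The proof also applies to the noise model of [6], in which one factor $\xi$ is drawn per iteration and any $\xi$-approximately best block is added.

We now show that no algorithm is better by more than a constant factor. In the hard instance, every element contributes a little. In a large set these contributions add up to enough that the noise can conceal the valuable elements.

**Theorem 3.3.** *For all $\delta,\eta\in(0,1)$ there are constants $\ell_0$ and $C$ with the following property. Let $\mathcal D$ be supported on $[0,1-\delta]$, let $\ell_0\le\ell\le k$, and let $k\ell/\gamma\le n^{1-\eta}$. Then every algorithm with at most $n/\ell^2$ noisy evaluations has guarantee at most $C(\gamma/\ell+2^{-k})$ on functions with submodularity ratio at least $\gamma$.*

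**Proof.** Since $n\ge k\ge\ell\ge\ell_0$, we may assume that all three numbers exceed any constant depending on $\delta$ and $\eta$. We use a random instance, so it suffices to treat deterministic algorithms.

*The instance.* Put each element into a planted set $P$ independently with probability $p=2k/n$, and let
$$f(A)=\frac1k\Big[\frac{\gamma|A|}{\ell}+\gamma|A\cap P|+(1-\gamma)\big(|A\cap P|-k/2\big)_+\Big].$$
A new element outside $P$ always contributes $\gamma/(k\ell)$. A new element of $P$ contributes between $(\gamma/\ell+\gamma)/k$ and $(\gamma/\ell+1)/k$. Hence $f$ is monotone, and both ratios of Definition 2.1 are at least $\gamma$.

Every feasible set has value at most $2$. If $|P|\ge k$, then $OPT\ge1/2$. By (F2), it follows that $\mathbb E[OPT]\ge1/4$.

*The oracle.* Put $\lambda=6/\eta$ and $L=2\lambda\ell/\delta$. The oracle keeps a set $U$ of exposed elements, which is initially empty. Consider an evaluation $(S,T)$, where we may assume $S\cap T=\emptyset$. If $|T|\le L$, the oracle first adds $T$ to $U$. In either case it then computes
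$$y=\frac\gamma k\Big(\frac{|T|}\ell+|T\cap P\cap U|\Big)\le f_S(T).$$
It reports $y$ if $y\ge(1-\delta)f_S(T)$, and it reports $f_S(T)$ otherwise. This oracle is admissible for $\mathcal D$.

We analyze the *ideal run*, in which $y$ is always reported and the output is exposed at the end. In the ideal run, given the past, the unexposed elements are still planted independently with probability $p$.

*The two runs usually agree.* Let $K$ be the final value of $|P\cap U|$. For an evaluation $(S,T)$, let $X$ and $Z$ be the numbers of unexposed planted elements in $T$ and in $S\cup T$ when $y$ is computed. Then
$$k\,(f_S(T)-y)\le\gamma X+(1-\gamma)(K+Z-k/2)_+. \tag{1}$$
Call the ideal run *good* if $K\le k/4$ and every evaluation satisfies
$$X\le\frac{\delta|T|}{2\ell},\qquad Z\le\frac k4+\frac{\delta\gamma|T|}{2\ell}. \tag{2}$$
In a good run, (1) gives $f_S(T)-y\le\delta\gamma|T|/(k\ell)\le\delta f_S(T)$. So a good ideal run coincides with the real run.

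If $|T|\le L$, then $X=0$. In every other case, an inequality in (2) compares a conditionally binomial variable with a threshold $\tau\ge\lambda$. The means of $X$ and $Z$ are at most $p|T|$ and $p(k+|T|)$. In both cases the mean is at most
$$\tau\cdot\frac{2p\ell}{\delta\gamma}\le\tau\cdot\frac{4n^{-\eta}}{\delta}.$$
By (F1), each inequality fails with probability at most $(4en^{-\eta}/\delta)^\tau\le n^{-\eta\lambda/2}=n^{-3}$. Thus (2) fails at some point with probability at most $2n^{-2}\le\gamma/\ell$.

At most $Ln/\ell^2+k\le(2\lambda/\delta+1)n/\ell$ elements are ever exposed. So $K$ is dominated by a binomial variable with mean at most $C_1k/\ell$, where $C_1=4\lambda/\delta+2$. By (F1),
$$\Pr[K>k/4]\le(4eC_1/\ell)^{k/4}\le2^{-k}.$$

*The value of the output.* In a good run the output contains at most $K\le k/4$ planted elements, so its value is at most $\gamma/\ell+\gamma K/k$. The expected value of the real output is therefore at most
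$$(1+C_1)\frac\gamma\ell+2\Big(\frac\gamma\ell+2^{-k}\Big).$$
Comparing this with $\mathbb E[OPT]\ge1/4$ completes the proof. ∎

**Remark 3.** Assume the conditions of Theorem 3.3, and let $k\ge\log_2(\ell/\gamma)$. Then Theorems 3.2 and 3.3 show that the optimal guarantee with $Q=n/\ell^2$ noisy evaluations is $\Theta(\gamma\sqrt{Q/n})$, with constants depending only on $\mu$, $\delta$ and $\eta$. For $\gamma=1$ the hard function is modular and $Z$ drops out of (1), so the restriction to feasible $S$ is not needed.

## 4. The halving-lazier-greedy algorithm.

In this section evaluations are exact. Suppose that ordinary elements contribute $b$ times less than the elements of $S^*$. Under noise, about $b$ of them suffice to conceal an element of $S^*$. With exact values, only the fluctuation of their total matters, and it takes about $b^2$ of them to conceal it. We can therefore test blocks of length $b^2$. Such blocks are too long to be added whole, so we halve them repeatedly and discard the weaker halves.

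Let $b$ be a power of two with $4\le b\le k$ and $kb^3\le n$. Put
$$J=2\log_2b,\qquad s=\Big\lfloor\frac n{kb^3}\Big\rfloor,\qquad t=8b^2J^3.$$

> **Algorithm 2. Halving-Lazier-Greedy**
>
> **Input:** a function $f$, a cardinality $k$, and $b$ as above.
> **Output:** a feasible set $S$.
>
> Set $S\leftarrow\emptyset$. Repeat the following $k$ times, and then return $S$.
>
> 1. Draw $t$ independent uniform elements of $V$, and evaluate $f_S(v)$ for each of them.
> 2. Draw $s$ blocks of length $b^2$, with all entries independent and uniform in $V$. Retain all of them.
> 3. For $j=1,\dots,J$: split each retained block into its first and second half, evaluate $f_S(B)$ for each half $B$, and retain only the $\lceil s/j^2\rceil$ halves of largest value.
> 4. Among the single elements evaluated in Step 1, or in Step 3 with $j=J$, add one of largest contribution to $S$.

The blocks evaluated by Algorithm 2 may have more than $k$ elements. Throughout the analysis, $f$ has diminishing-returns ratio at least $\kappa$. Fix an iteration that starts from $S$, assume $\Gamma=OPT-f(S)>0$, and set
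$$\Delta=\frac{\kappa^2\Gamma}{4k}.$$
Call $v$ *heavy* if $f_S(v)>\kappa\Delta/(5b)$, and *light* otherwise. A light element contributes at most $\Delta/(5b)$ to every superset of $S$.

Let $x_1,\dots,x_N$ be the entries drawn in Step 2. Here $N=sb^2$, so
$$\frac n{2kb}\le N\le\frac n{kb}. \tag{3}$$
For $0\le j\le J$, cut this list into $s2^j$ consecutive *level-$j$ blocks* of length $b^2/2^j$. We consider all of these blocks, whether or not the algorithm evaluates them.

For a position $i$, let $\Lambda_i$ be the set of light entries at the other positions of its level-$0$ block. Define
$$u_i(o)=\kappa f_{S\cup\Lambda_i}(o).$$
The function $u_i$ does not depend on $x_i$. By Definition 2.1,
$$f_{S\cup\Lambda}(o)\ge u_i(o)\quad\text{for every }\Lambda\subseteq\Lambda_i. \tag{4}$$

The first lemma shows that, when heavy elements are rare, a valuable entry survives all the halvings with constant probability.

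**Lemma 4.1.** *Suppose that fewer than $n/t$ elements are heavy. For each position $i$ there is an event $E_i$, determined by the entries at the other positions, such that $\Pr[E_i]\ge1/2$ and the following hold on $E_i$. No entry at another position lies in $S^*$. Moreover, if $u_i(x_i)\ge\Delta$, then $x_i$ is evaluated as a single element in Step 3.*

**Proof.** For a block $B$, let $g(B)$ be the contribution to $S$ of the set of light entries of $B$. Changing or deleting one entry changes $g$ by at most $\Delta/(5b)$. Let $e_j$ be the mean of $g$ on a level-$j$ block.

Consider a block with at most $b^2/2^j$ independent entries. By (F3), $g$ deviates from its mean by at least $\Delta/3$ in a given direction with probability at most
$$\exp\Big(-\frac{50}9\,2^j\Big)\le q_j:=\exp(-5\cdot2^j). \tag{5}$$

Call a level-$j$ block $B$ *high* if $f_S(B)\ge e_j+\Delta/3$. Let $B_j$ be the level-$j$ block that contains position $i$, and let $B_j^-$ be this block with position $i$ deleted. Let $E_i$ be the event that all of the following hold.

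- (a) No entry at a position other than $i$ lies in $S^*$.
- (b) For each $1\le j\le J$, fewer than $s/j^2$ level-$j$ blocks other than $B_j$ are high.
- (c) For each $1\le j\le J$, we have $g(B_j^-)>e_j-2\Delta/3$.

None of these conditions involves $x_i$. By (3), condition (a) fails with probability at most $Nk/n\le1/4$.

A high block either has a heavy entry or satisfies $g(B)\ge e_j+\Delta/3$. The expected number of heavy entries is at most $N/t=s/(8J^3)$. By (5) and Markov's inequality, condition (b) fails at level $j$ with probability at most
$$\frac{j^2}s\Big(\frac s{8J^3}+s2^jq_j\Big)\le\frac1{8J}+j^22^jq_j.$$

The mean of $g(B_j^-)$ is at least $e_j-\Delta/(5b)\ge e_j-\Delta/3$. So by (5), condition (c) fails at level $j$ with probability at most $q_j$. Since $\sum_{j\ge1}(j^22^j+1)q_j<1/8$, we obtain
$$\Pr[E_i]\ge1-\tfrac14-\tfrac18-\tfrac18=\tfrac12.$$

Now assume that $E_i$ holds and $u_i(x_i)\ge\Delta$. The light entries of $B_j^-$ form a subset of $\Lambda_i$. Monotonicity, (4) and (c) give
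$$f_S(B_j)\ge g(B_j^-)+u_i(x_i)>e_j+\Delta/3.$$
Thus $B_j$ is strictly better than every level-$j$ block that is not high. By (b), it is retained whenever it is evaluated. Since $B_0$ is retained, induction shows that $B_1,\dots,B_J$ are all evaluated. The last of these consists of $x_i$ alone. ∎

The next lemma combines this with the case in which heavy elements are common.

**Lemma 4.2.** *If an iteration of Algorithm 2 starts from $S$ and ends with $S'$, then*
$$\mathbb E[f(S')-f(S)\mid S]\ge\frac{\kappa^3}{32kb}\,(OPT-f(S)).$$

**Proof.** The claim is trivial if $\Gamma=0$, so let $\Gamma>0$. Suppose first that at least $n/t$ elements are heavy. Step 1 then finds one with probability at least $1-1/e$. The expected gain is at least
$$\Big(1-\frac1e\Big)\frac{\kappa^3\Gamma}{20kb}\ge\frac{\kappa^3\Gamma}{32kb}.$$

Otherwise Lemma 4.1 applies. The set $\Lambda_i$ has at most $b^2$ elements, and all of them are light. Since $b\le k$,
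$$f_S(\Lambda_i)\le b^2\cdot\frac\Delta{5b}\le\frac\Gamma{20}.$$
By Remark 1 and monotonicity,
$$\sum_{o\in S^*}u_i(o)\ge\kappa^2f_{S\cup\Lambda_i}(S^*)\ge\kappa^2\big(\Gamma-f_S(\Lambda_i)\big)\ge\frac{19}{20}\kappa^2\Gamma.$$
The terms smaller than $\Delta$ add up to at most $k\Delta=\kappa^2\Gamma/4$. Hence, for every outcome of the draws,
$$\sum_{o\in S^*:\,u_i(o)\ge\Delta}u_i(o)\ge\frac7{10}\kappa^2\Gamma. \tag{6}$$

The events $E_i\cap\{x_i\in S^*\}$ for $i=1,\dots,N$ are pairwise disjoint. Suppose that the $i$th of them occurs and $u_i(x_i)\ge\Delta$. Then Lemma 4.1 and (4) show that the gain is at least $f_S(x_i)\ge u_i(x_i)$. The entry $x_i$ is uniform and independent of $E_i$ and $u_i$. By (6) and (3), the expected gain is therefore at least
$$\sum_{i=1}^N\Pr[E_i]\cdot\frac1n\cdot\frac7{10}\kappa^2\Gamma\ge\frac{7\kappa^2\Gamma}{40kb}\ge\frac{\kappa^3\Gamma}{32kb}.\qquad∎$$

**Theorem 4.3.** *Let $b$ be a power of two with $4\le b\le k$ and $kb^3\le n$. On functions with diminishing-returns ratio at least $\kappa$, Algorithm 2 has guarantee $\kappa^3/(33b)$. It makes at most $6n/b^3+9kb^2J^3$ exact evaluations, which is $O(n/b^3)$ if $kb^6\le n$.*

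**Proof.** Applying Lemma 4.2 to each of the $k$ iterations gives the guarantee $1-\exp(-\kappa^3/(32b))\ge\kappa^3/(33b)$.

The number of evaluations in one iteration is at most
$$t+2s+2\sum_{j=1}^{J-1}\lceil s/j^2\rceil\le6s+2J+t\le6s+9b^2J^3.$$
Multiplying by $k$ gives the stated bound. The last assertion follows from $J^3=O(b)$. ∎

For a general $b\ge4$, one rounds $b$ down to a power of two, which affects only the constants. We now show that the exponent $1/3$ cannot be improved.

**Theorem 4.4.** *Every algorithm with at most $Q\ge1$ exact evaluations has guarantee at most*
$$32\Big[\Big(\frac{Q\ln n}n\Big)^{1/3}+\frac kn\Big]$$
*on monotone modular functions.*

**Proof.** We may assume that $k\le n/4$ and $Q\le n$, since otherwise the bound exceeds $1$. As before, it suffices to treat deterministic algorithms. Put $\theta=(Q\ln n/n)^{1/3}$ and $\sigma=\theta/\sqrt{\ln n}$.

*The instance.* Plant each element in $P$ independently with probability $p=2k/n\le1/2$. Let the variables $z_v$ be independent standard normal and independent of $P$. Define
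$$w_v=2\theta+\sigma z_v+\mathbf 1[v\in P],\qquad f(A)=\sum_{v\in A}w_v.$$
Let $\Omega$ be the event that $|\sigma z_v|\le2\theta$ for all $v$. Then $\Pr[\Omega]\ge1-2/n\ge1/2$, and $f$ is monotone on $\Omega$. We run the algorithm outside $\Omega$ as well, forcing it to stop after $Q$ evaluations and to output a feasible set. Let $A$ denote its output.

*The information about one element.* Each evaluation is a linear measurement of $w$. We orthonormalize the measurements, drop redundant ones, and add extra ones if necessary. We may thus assume that the algorithm observes
$$y_i=\langle h_i,\,w-2\theta\mathbf 1\rangle,\qquad i=1,\dots,Q,$$
where the vectors $h_i$ are orthonormal and $h_i$ is determined by $y_1,\dots,y_{i-1}$. By rotation invariance, given $P$ and the earlier answers, $y_i$ is normal with mean $\langle h_i,\mathbf 1_P\rangle$ and variance $\sigma^2$.

Fix $v$ and condition on $P\setminus\{v\}$. Let $\mathbb P_0$ and $\mathbb P_1$ be the laws of the answers when $v\notin P$ and when $v\in P$. The chain rule gives
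$$\mathrm{KL}(\mathbb P_0\Vert\mathbb P_1)=\mathbb E_0\Big[\sum_{i=1}^Q\frac{h_i(v)^2}{2\sigma^2}\Big].$$
Define
$$W_v=\mathbf 1[v\in A]+\sum_{i=1}^Q\frac{h_i(v)^2}{2\sigma^2}.$$
By (F4), $\mathbb P_1(v\in A)\le2\,\mathbb E_0[W_v]$. Averaging over $P\setminus\{v\}$, and using $W_v\ge0$ and $p\le1/2$, we obtain
$$\Pr[v\in A\cap P]\le2p\,\mathbb E[W_v\mid v\notin P]\le4p\,\mathbb E[W_v].$$

*The value of the output.* We always have $\sum_vW_v\le k+Q/(2\sigma^2)$, and our choice of $\sigma$ gives $Q/(n\sigma^2)=\theta$. Hence
$$\mathbb E|A\cap P|\le k\Big(\frac{8k}n+4\theta\Big).$$
On $\Omega$ we have $f(A)\le4\theta k+|A\cap P|$. Therefore $\mathbb E[f(A)\mathbf 1_\Omega]\le8k(\theta+k/n)$.

On the other hand, $OPT\ge k$ on $\Omega\cap\{|P|\ge k\}$. By (F2) and independence, this event has probability at least $1/4$. A guarantee $\rho$ thus satisfies $\rho k/4\le8k(\theta+k/n)$. ∎

**Remark 4.** Let $\kappa$ be constant and $4\le b\le k\le n/b^6$. For a budget $Q$ equal to a sufficiently large constant times $n/b^3$, Theorems 4.3 and 4.4 place the optimal guarantee between $\Omega((Q/n)^{1/3})$ and $O((Q\ln n/n)^{1/3})$. The functions in Theorem 3.3 also have diminishing-returns ratio at least $\gamma$. So the gap between the exponents $1/2$ and $1/3$ is caused by the noise and not by the class of functions. It appears already for modular functions and an arbitrarily small constant $\delta$.

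## 5. Conclusion.

We studied cardinality-constrained monotone maximization with far fewer evaluations than elements, where the SLG has a guarantee linear in $Q/n$. In the parameter ranges stated above, the optimal guarantee is $\Theta(\gamma\sqrt{Q/n})$ when the noise factor is bounded away from $1$. With exact evaluations and a constant diminishing-returns ratio, it is $(Q/n)^{1/3}$ up to a factor $O((\ln n)^{1/3})$.

Two questions remain open. The first is whether the logarithm in Theorem 4.4 can be removed. The second concerns exact evaluations when only the submodularity ratio is bounded below. There Theorems 3.2 and 4.4 place the exponent between $1/3$ and $1/2$. The proof of Theorem 4.3 does not apply, because a light element may contribute much more to a superset of $S$ than to $S$ itself.
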